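# On the construction of accelerated black-box subgradient methods for $L^1$ residuals

Claude

*Autonomous unpublished manuscript*

A linear inverse problem with a robust data fit leads to the nonsmooth functional $J(q)=\|Aq-f\|_{L^1}$ on a Hilbert space. We consider methods that see only exact values and subgradients of $J$, at $N$ points of their choice. General convex optimization guarantees an error of order $LR/\sqrt N$, where $L=\|A\|$ and $R$ is the initial distance to a solution. We show that this order can be improved, with bounds independent of the dimension. If $Aq=f$ is solvable, a randomized minimal error method has expected residual at most $LR\,N^{-1+o(1)}$, and no method guarantees a better order than $LR/N$. Without solvability, a second randomized method, which is given $L$ and $R$, has expected error $O(LR\,N^{-2/3}\ln^{1/3}N)$. This second bound also holds for any convex 1-Lipschitz loss in place of the modulus.

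**Keywords:** inverse problems, nonsmooth optimization, oracle complexity, minimal error method, least absolute deviations, randomized smoothing.

## 1. Introduction

Many inverse problems take the form
$$Aq=f,\tag{1}$$
where $q$ lies in a real Hilbert space $H$. If the residual is measured in a Hilbert norm, its square is a quadratic functional. Pletnev [1] constructs for such functionals the $m$-moment minimal error method and proves that, for $m=\infty$, it is optimal among Krylov subspace methods.

The step of that method is computable because the value and gradient at any point give an exact linear equation for the solution. This is Euler's identity, and it holds for every norm. We ask whether fast convergence is also possible for a nonsmooth norm, and study the standard choice for data with outliers:
$$J(q)=\int_\Omega|Aq-f|\,d\mu .\tag{2}$$
Here $\mu$ is a $\sigma$-finite measure, $f\in L^1(\mu)$, and $A:H\to L^1(\mu)$ is linear with $\|A\|\le L$. The Lipschitz constant of (2) is exactly $\|A\|$. We also consider
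$$J(q)=\int_\Omega\varphi_\omega\big((Aq)(\omega)\big)\,d\mu(\omega),\tag{3}$$
where each $\varphi_\omega:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, the dependence on $\omega$ is measurable, and $\varphi_\omega(0)$ is integrable. This class includes the hinge and quantile losses.

A *call* at a point $p\in H$ returns $J(p)$ and one subgradient $g(p)$, chosen by an arbitrary fixed rule. The method learns nothing else. In particular, it does not see residuals and cannot apply $A$ or $A^*$. Arithmetic is exact, and calls are allowed anywhere in $H$.

For the class of all convex $L$-Lipschitz functionals, the optimal error in this model is of order $LR/\sqrt N$ [2]. The hard example is a residual in the maximum norm. For (2), Nesterov's smoothing [3] gives order $1/N$, but it needs access to $A$ and $A^*$. We prove that acceleration is possible without that access.

- For every functional (3), with $L$ and $R$ known, expected accuracy $\varepsilon$ takes $O\big((LR/\varepsilon)^{3/2}\ln^{1/2}(LR/\varepsilon)\big)$ calls (Theorem 1).
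- For (2) with (1) solvable, it takes $(LR/\varepsilon)^{1+o(1)}$ calls (Theorem 2). The exponent $1$ is optimal, even for randomized methods (Theorem 4).
- In the solvable case, a stability or source condition gives corresponding bounds on the distance to the solution (Theorem 3).

The choice of call points matters. Applied to (2) without change, the method of [1] can be as slow as $LR/\sqrt N$ for every $m\ge1$ (Theorem 5).

## 2. Work based on related ideas

Steps that use a known optimal value go back to Polyak [4]. For quadratic functionals, minimizing the error over Krylov subspaces gives Craig's method [5]. Projections onto hyperplanes and strips were used for inverse problems in Banach spaces in [6].

Randomized smoothing [7] uses the same information as we do. With $k$ rounds of $M$ calls in dimension $d$, its error is of order $LR(d^{1/4}/k+1/\sqrt{kM})$. It therefore saves rounds, but not calls. The bounds of [8] improve when subgradients vary little locally, whereas for (2) this variation can be of order $L$ at every scale. We know of no earlier dimension-free bound for (2) that improves the exponent $1/2$ using only values and subgradients.

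Several ingredients are borrowed. The outer iteration in Section 3.2 is the accelerated scheme of [9]. Scaling by the root of accumulated squares is the idea of AdaGrad [10], and perturbation by a random walk appears in online learning [11]. The first estimate of Lemma 1 is a case of Davis's inequality [12], and Lemma 2 is classical. Theorem 4 uses the Wishart argument of [13]; see [14] for lower bounds for linear systems. The main new results are the upper bounds.

## 3. Construction of the methods

### 3.1. Smoothing along a random sum of earlier steps

Let $h_i$ be the earlier steps, and put $w=\sum\xi_ih_i$ with random signs $\xi_i$. We average $J$ over a segment with direction $w$. Each integrand in (3) depends on one real variable, so this single direction smooths all of them at once. At the point $\omega$, the smoothing width is proportional to $|(Aw)(\omega)|$.

This width can be nearly zero, and later steps depend on where that happens. Lemma 1 shows that the total cost of such events is only a logarithm.

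Fix a number of iterations $k\ge2$ and write
$$\Lambda=4+16\ln(1+k^{3/2}),\qquad \gamma(X,Z)=\frac{X^2}{|X|+|Z|},\qquad\gamma(0,0)=0 .$$
Our methods draw finitely many signs, so the following estimates can be applied at almost every $\omega$ and then integrated.

**Lemma 1.** Let $X_1,\xi_1,\dots,X_n,\xi_n$, with $n\le k$, be real random variables on a finite probability space. Suppose each $\xi_i$ is a uniform sign independent of the variables listed before it. Put $Z_i=\sum_{j\le i}\xi_jX_j$ and $V_i=\sum_{j\le i}X_j^2$. Then
$$\mathbb E\max_i|Z_i|\le8\,\mathbb E\sqrt{V_n},\qquad \mathbb E\sum_{i=1}^n\gamma(X_i,Z_{i-1})\le\Lambda\,\mathbb E\sqrt{V_n}.$$

**Proof.** For $a\in\mathbb Z$ let $I_a=\{i:2^{a-1}<\sqrt{V_i}\le2^a\}$ and $p_a=\mathbb P(I_a\ne\emptyset)$. Each $I_a$ is an interval of indices. Indices with $V_i=0$ contribute nothing. Summing a geometric series gives
$$\sum_a2^ap_a\le4\,\mathbb E\sqrt{V_n}.\tag{4}$$

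The event $i\in I_a$ is determined before $\xi_i$. Hence $Y^a_i=\sum_{j\le i,\ j\in I_a}\xi_jX_j$ is a martingale. It vanishes if $I_a$ is empty, and $\mathbb E(Y_n^a)^2\le4^ap_a$. The Cauchy–Schwarz and Doob inequalities give
$$\mathbb E|Y^a_n|\le2^ap_a,\qquad\mathbb E\max_i|Y_i^a|\le2\cdot2^ap_a .$$
Since $Z_i=\sum_aY_i^a$, the first claim follows from (4).

Now fix $a$ and put $\tau=2^a/k$. Let $\psi(0)=\psi'(0)=0$ and $\psi''(z)=1/(\tau+|z|)$. Then
$$\frac{\psi(Z+X)+\psi(Z-X)}2-\psi(Z)\ge\frac{X^2}{2(\tau+|Z|+|X|)}\ge\frac{\gamma(X,Z)-\tau}{4}.$$
The last inequality is checked separately for $|X|\le\tau$ and $|X|>\tau$.

For $i\in I_a$, both $|Z_{i-1}|$ and $|Z_i|$ are at most $\sqrt k\,2^a$. On this range $|\psi'|\le\ln(1+k^{3/2})$. The increments of $\psi(Z_i)$ telescope over $I_a$, so
$$\mathbb E\sum_{i\in I_a}\gamma(X_i,Z_{i-1})\le k\tau p_a+4\ln(1+k^{3/2})\,\mathbb E|Y_n^a|\le\frac\Lambda4\,2^ap_a .$$
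Sum over $a$ and use (4). QED.

**Lemma 2.** For any $h_1,\dots,h_n\in H$,
$$\int\Big(\sum_i(Ah_i)^2\Big)^{1/2}d\mu\le\frac43L\Big(\sum_i\|h_i\|^2\Big)^{1/2}.$$

**Proof.** For independent standard Gaussians $\zeta_i$, the left side equals $\sqrt{\pi/2}\;\mathbb E\|A\sum\zeta_ih_i\|_{L^1}$. Also $\mathbb E\|\sum\zeta_ih_i\|\le(\sum\|h_i\|^2)^{1/2}$ and $\sqrt{\pi/2}<4/3$. QED.

**Lemma 3.** Let $\varphi$ be convex and 1-Lipschitz. Let $\nu$ be a probability measure on $[-1,1]$ such that $\nu(I)\le|I|/2+\eta$ for all closed intervals $I$. Let $S,Z,X\in\mathbb R$ and $y_\theta\in\partial\varphi(S+\theta Z)$. For a uniform sign $\xi$,
$$\mathbb E\int\varphi\big(S+X+\theta(Z+\xi X)\big)d\nu(\theta)\le\int\big(\varphi(S+\theta Z)+y_\theta X\big)d\nu(\theta)+6\gamma(X,Z)+2\eta|X|.$$

**Proof.** Assume $X\neq0$. The measure $\varphi''$ has mass at most $2$. Put $b=S+\theta Z$ and $d=(1+\xi\theta)X$. Then
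$$\varphi(b+d)-\varphi(b)-y_\theta d\le|d|\,\varphi''\big([b-2|X|,\,b+2|X|]\big),$$
and $\mathbb Ed=X$, $\mathbb E|d|=|X|$. A fixed real number lies in this interval for a set of $\theta$ of $\nu$-measure at most
$$\min\Big(1,\frac{2|X|}{|Z|}\Big)+\eta\le\frac{3|X|}{|X|+|Z|}+\eta.$$
Fubini's theorem finishes the proof. QED.

### 3.2. A momentum method for general losses

Let $J$ have the form (3), let $Q\subset H$ be closed and convex, and let $q_0\in Q$. Set
$$M=\Big\lceil\frac{\sqrt k}\Lambda\Big\rceil,\qquad\theta_j=\frac{2j-1-M}{M}\quad(1\le j\le M),\qquad\alpha=\frac R{10\Lambda L}.$$
Start from $s_0=w_0=0$. For $t=1,\dots,k$ compute
$$\begin{aligned}
p_{t,j}&=\frac{s_{t-1}+q_{t-1}+\theta_jw_{t-1}}t, & g_t&=\frac1M\sum_{j=1}^Mg(p_{t,j}),\\
q_t&=\Pi_Q(q_{t-1}-\alpha g_t), & s_t&=s_{t-1}+q_t,\\
w_t&=w_{t-1}+\xi_t(q_t-q_{t-1}).
\end{aligned}\tag{5}$$
Here $\Pi_Q$ is the projection onto $Q$, and $\xi_t$ is a fresh uniform sign. The output is $\bar q=s_k/k$. The method makes $kM$ calls and stores a constant number of vectors.

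The analysis uses the standard description of subgradients of (3), which follows from [15] and the chain rule:
$$g(p)=A^*y_p,\qquad y_p(\omega)\in\partial\varphi_\omega\big((Ap)(\omega)\big)\quad\text{almost everywhere}.\tag{6}$$

### 3.3. A multilevel minimal error method

Now let $J$ have the form (2). Suppose a number $\delta\ge0$ is known such that $J(q^*)\le\delta$ for the sought point $q^*$. Exact data correspond to $\delta=0$.

By (6), a call at $p$ gives the affine function
$$q\mapsto J(p)+\langle g(p),q-p\rangle=\int y_p\,(Aq-f)\,d\mu .\tag{7}$$
Here $y_p$ is a *sign* of $Ap-f$: it equals $\operatorname{sgn}(Ap-f)$ where $Ap\ne f$, and lies in $[-1,1]$ elsewhere. We combine several such signs to imitate a weighted quadratic functional.

**A test.** Fix integers $K\ge2$ and $D\ge1$. For this method put
$$k=K^D,\qquad M=\lceil K\ln k\rceil,\qquad\theta_l=e^{-l/K}\quad(1\le l\le M),\qquad\theta_{M+1}=0.$$
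The method stores a function $Au-nf$ as the pair $(u,n)\in H\times\mathbb Z$.

Let $P=Au-nf$ with $n\ne0$, and let $Z=Au'-n'f$. For $l\le M$ the number $\theta_l$ is irrational, so $n\pm\theta_ln'\ne0$. Make a call at
$$p=\frac{u\pm\theta_lu'}{n\pm\theta_ln'}$$
and multiply (7) by the sign of the denominator. The result is $\int y_l^\pm(Aq-f)\,d\mu$, where $y_l^\pm$ is a sign of $P\pm\theta_lZ$. Thus $2M$ calls give the affine function
$$\ell(q)=\int y\,(Aq-f)\,d\mu,\qquad y=\sum_{l=1}^M(\theta_l-\theta_{l+1})\frac{y_l^++y_l^-}2 .\tag{8}$$
Since $|y|\le1$, the strip $\{q:|\ell(q)|\le\delta\}$ contains $q^*$. We call the computation of this strip the *test* of $(P,Z)$.

The function $y$ approximates the derivative in $P$ of the Huber function
$$\Phi(P,Z)=\max_{|v|\le1}\Big(vP-\frac{v^2|Z|}2\Big)=\frac12\int_{-1}^1|P+\theta Z|\,d\theta-\frac{|Z|}2 .\tag{9}$$
Both expressions equal $P^2/(2|Z|)$ if $|P|<|Z|$, and $|P|-|Z|/2$ otherwise.

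**Lemma 4.** Let $y$ come from the test of $(P,Z)$, and let $\xi$ be a uniform sign. At almost every $\omega$, for every real $X$,
$$\mathbb E\,\Phi(P+X,Z+\xi X)\le\Big(1+\frac1K\Big)\Phi(P,Z)+yX+7\gamma(X,Z)+\frac{|X|}k,\tag{10}$$
$$\Phi(P,Z)\le3y(P+X)+4\gamma(X,Z)+\frac{|Z|}{k^2}.\tag{11}$$
Inequality (10) also holds with $P=y=0$.

**Proof.** Write $\gamma=\gamma(X,Z)$ and $c=\min(1,|P|/|Z|)$, with $c=1$ if $Z=0$. Apply Lemma 3 to the modulus and the uniform measure. Since $\mathbb E|Z+\xi X|\ge|Z|$, we obtain
$$\mathbb E\,\Phi(P+X,Z+\xi X)\le\Phi(P,Z)+c\operatorname{sgn}(P)X+6\gamma.\tag{12}$$
This proves the last assertion. If $P=Z=0$, then $\gamma=|X|\ge|yX|$, and (10) and (11) follow. Assume now that $(P,Z)\ne(0,0)$.

The number $(y_l^++y_l^-)/2$ equals $\operatorname{sgn}P$ if $|P|>\theta_l|Z|$ and $0$ if $|P|<\theta_l|Z|$. In the case of equality it lies between these two values. As $\theta_M\le1/k$, we have $y=b\operatorname{sgn}P$, where
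$$0\le b\le c,\qquad\text{and}\qquad b\ge e^{-1/K}c\ \text{ or }\ c\le1/k .\tag{13}$$

For $v\in[0,1]$ we have $v|X|\le\frac14v^2(|Z|+|X|)+\gamma$. Using $v^2|X|\le v|X|$, we get
$$v|X|\le\tfrac13v^2|Z|+\tfrac43\gamma .\tag{14}$$
By (13), $c-b\le c/K+1/k$. Also $c^2|Z|\le2\Phi(P,Z)$. So (14) gives
$$(c-b)|X|\le\Phi(P,Z)/K+\gamma+|X|/k .$$
Together with (12), this proves (10).

Next, $b|Z|\le|P|$, so (14) gives $y(P+X)\ge\frac23b|P|-\frac43\gamma$. By (13),
$$\Phi(P,Z)\le c|P|\le2b|P|+|Z|/k^2 .$$
These two estimates prove (11). QED.

**Levels.** Write $r_t=Aq_t-f$ for the residuals of the iterates. Level $-1$ consists of their differences, and level $j\ge0$ of their sums over blocks of length $K^j$:
$$X_{-1,i}=r_i-r_{i-1}\quad(1\le i\le k),$$
$$X_{j,i}=\sum_{t=(i-1)K^j}^{iK^j-1}r_t\quad(0\le j\le D,\ \ 1\le i\le K^{D-j}).$$
As soon as $X_{j,i}$ is determined, draw a fresh uniform sign $\xi_{j,i}$. Put
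$$Z_{j,i}=\sum_{i'\le i}\xi_{j,i'}X_{j,i'},\qquad P_{j,i}=\sum_{K\lfloor i/K\rfloor<i'\le i}X_{j,i'} .$$
For $j\ge0$, the sum $P_{j,i}$ is the completed part of the current block of level $j+1$.

**The method.** For $t=0,\dots,k-1$:

1. Test $(r_t,Z_{-1,t})$. This gives a strip of level $-1$.
2. If $t+1<k$, write $t+1=iK^j$ with $K\nmid i$ and test $(P_{j,i},Z_{j,i})$. This gives a strip of level $j$.
3. Let $q_{t+1}$ be the projection of $q_t$ onto the intersection of the most recent strips of all levels tested so far. Older strips may also be included.

The output is $\bar q=\frac1k\sum_{t=0}^{k-1}q_t$.

The method makes at most $4Mk$ calls and uses neither $L$ nor $R$. It needs to store only $O(D)$ vectors. All strips contain $q^*$, so
$$\|q_{t+1}-q^*\|^2\le\|q_t-q^*\|^2-\|q_{t+1}-q_t\|^2.\tag{15}$$
For $\delta=0$ the strips are hyperplanes. Step 3 then selects the point nearest to $q^*$ in $q_t$ plus the span of their normals, so it is a minimal error step.

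### 3.4. Application to composite functionals and other norms

For $1\le p\le2$, every separable real $L^p$ space embeds linearly and isometrically into $L^1$ [16]. Consequently, for separable data spaces, the functional
$$J(q)=\sum_{l=1}^s\|A_lq-f_l\|_{L^{p_l}},\qquad1\le p_l\le2,$$
has the form (2) for another operator and another measure. The methods see only $J$, so the embedding never has to be computed. Theorems 1–3 apply, with $L$ the Lipschitz constant of $J$.

For a solvable equation and an $L^p$ residual with $1<p<2$, Hölder smoothness of $J^p$ gives the residual rate $N^{-(3/2-1/p)}$ [17]. Theorem 2 improves this to $N^{-1+o(1)}$.

## 4. Convergence theorems

**Theorem 1. On convergence for general losses.** Let $J$ have the form (3). For every $q^*\in Q$ with $\|q_0-q^*\|\le R$, method (5) satisfies
$$\mathbb EJ(\bar q)-J(q^*)\le\frac{10\Lambda LR}k .$$
For $\varepsilon\le LR/2$, expected accuracy $\varepsilon$ therefore takes $O\big((LR/\varepsilon)^{3/2}\ln^{1/2}(LR/\varepsilon)\big)$ calls.

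**Proof.** Put $h_t=q_t-q_{t-1}$, $F_0=0$, and
$$F_t=\frac tM\sum_{j=1}^MJ\Big(\frac{s_t+\theta_jw_t}t\Big),\qquad E_t=\int\Big(6\gamma(Ah_t,Aw_{t-1})+\frac2M|Ah_t|\Big)d\mu .$$
The uniform measure on the points $\theta_j$ satisfies the condition of Lemma 3 with $\eta=1/M$. Apply that lemma to $u\mapsto t\varphi_\omega(u/t)$, with
$$S=A(s_{t-1}+q_{t-1}),\qquad Z=Aw_{t-1},\qquad X=Ah_t.$$
Integrating and using (6), we obtain
$$\mathbb E_{\xi_t}F_t\le\frac1M\sum_j\big(tJ(p_{t,j})+\langle g(p_{t,j}),h_t\rangle\big)+E_t .$$

Let $\ell_j\le J$ be the affine minorant given by the call at $p_{t,j}$. The $j$-th summand equals
$$(t-1)\,\ell_j\Big(\frac{s_{t-1}+\theta_jw_{t-1}}{t-1}\Big)+\ell_j(q_t),$$
where the first term is absent for $t=1$. Hence
$$\mathbb E_{\xi_t}F_t\le F_{t-1}+J(q^*)+\langle g_t,q_t-q^*\rangle+E_t .$$
The projection in (5) gives
$$2\alpha\langle g_t,q_t-q^*\rangle\le\|q_{t-1}-q^*\|^2-\|q_t-q^*\|^2-\|h_t\|^2 .$$

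Put $T=(\sum_t\|h_t\|^2)^{1/2}$. By Lemmas 1 and 2 and the bound $\sum_t\|Ah_t\|_{L^1}\le L\sqrt k\,T$,
$$\mathbb E\sum_tE_t\le\Big(8\Lambda+\frac{2\sqrt k}M\Big)L\,\mathbb ET\le10\Lambda L\,\mathbb ET .$$
Since $\sum_j\theta_j=0$, convexity gives $F_k\ge kJ(\bar q)$. Summing over $t$,
$$k\big(\mathbb EJ(\bar q)-J(q^*)\big)\le\frac{R^2}{2\alpha}+\mathbb E\Big(10\Lambda LT-\frac{T^2}{2\alpha}\Big)\le\frac{R^2}{2\alpha}+50\alpha\Lambda^2L^2=10\Lambda LR .$$
Finally, take $k$ of order $(LR/\varepsilon)\ln(LR/\varepsilon)$ and use $kM\le k+k^{3/2}/\Lambda$. QED.

Method (5) needs a fine grid because its quadrature errors accumulate over all $k$ iterations. In the multilevel method they accumulate over only $K$ blocks at each level.

**Theorem 2. On convergence of the multilevel method in the functional.** Let $J$ have the form (2), with $J(q^*)\le\delta$ and $R=\|q_0-q^*\|$. The method of Section 3.3 satisfies
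$$\mathbb EJ(\bar q)\le(21\Lambda)^{D+1}\Big(\frac{2LR}k+\delta\Big).\tag{16}$$
There are absolute constants $C$ and $N_0$ such that, for every $N\ge N_0$, a choice of $K$ and $D$ depending only on $N$ uses at most $N$ calls and gives
$$\mathbb EJ(\bar q)\le\varepsilon_N\,(LR+N\delta),\qquad\varepsilon_N=\frac{\exp\big(C\sqrt{\ln N\,\ln\ln N}\big)}N .\tag{17}$$
In particular, for $\delta=0$ the expected residual is at most $LR\,N^{-1+o(1)}$.

**Proof.** For $-1\le j\le D$ define
$$\sigma_j=\mathbb E\int\Big(\sum_iX_{j,i}^2\Big)^{1/2}d\mu .$$
Level $D$ has one block, so $\sigma_D=k\,\mathbb EJ(\bar q)$. By (15) and Lemma 2, $\sigma_{-1}\le\frac43LR$. We will show that
$$\sigma_{j+1}\le21\Lambda\,\sigma_j+3k\delta\qquad(-1\le j<D).\tag{18}$$

Lemma 1 gives
$$\mathbb E\int\max_i|Z_{j,i}|\,d\mu\le8\sigma_j,\qquad\mathbb E\sum_i\int\gamma(X_{j,i},Z_{j,i-1})\,d\mu\le\Lambda\sigma_j .\tag{19}$$
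Moreover, for any finite families of real numbers $P_b$ and $Z_b$,
$$\Big(\sum_bP_b^2\Big)^{1/2}\le\sum_b\Phi(P_b,Z_b)+\frac12\max_b|Z_b| .\tag{20}$$
This follows by taking $v=P_b/(\sum P_{b'}^2)^{1/2}$ in (9).

*The case $j=-1$.* Let $y$ come from the test of $(r_t,Z_{-1,t})$. The point $q_{t+1}$ lies in its strip, so $\int y\,r_{t+1}\,d\mu\le\delta$. Apply (11) with $X=X_{-1,t+1}$, integrate, and sum over $t$. By (19),
$$\mathbb E\sum_{t=0}^{k-1}\int\Phi(r_t,Z_{-1,t})\,d\mu\le3k\delta+\Big(4\Lambda+\frac8k\Big)\sigma_{-1}.$$
Now (20) gives $\sigma_0\le(4\Lambda+8)\sigma_{-1}+3k\delta$, which implies (18).

*The case $j\ge0$.* Fix the $b$-th block of level $j+1$. It consists of the blocks $X_{j,i}$ with $(b-1)K<i\le bK$. For each of them apply (10) with
$$P=P_{j,i-1},\qquad Z=Z_{j,i-1},\qquad X=X_{j,i},\qquad\xi=\xi_{j,i}.$$
For the first index $P=0$, and we take $y=0$. For every other index, $(P,Z)$ was tested just before the block $X_{j,i}$ began. That strip was imposed on all $K^j$ iterates of the block. In both cases,
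$$\int y\,X_{j,i}\,d\mu\le K^j\delta .$$

The functions $P,Z,X,y$ are determined before $\xi_{j,i}$ is drawn. We may therefore integrate (10), take expectations, and apply the result $K$ times. Since $(1+1/K)^K\le e$,
$$\mathbb E\int\Phi(X_{j+1,b},Z_{j,bK})\,d\mu\le e\sum_{i=(b-1)K+1}^{bK}\Big[K^j\delta+\mathbb E\int\Big(7\gamma(X_{j,i},Z_{j,i-1})+\frac{|X_{j,i}|}k\Big)d\mu\Big].$$
Sum over $b$. Using (19), (20) and $\sum_i|X_{j,i}|\le k(\sum_iX_{j,i}^2)^{1/2}$, we get
$$\sigma_{j+1}\le ek\delta+(7e\Lambda+e+4)\sigma_j .$$
As $\Lambda\ge4$, this proves (18).

It follows that $\sigma_{j+1}+k\delta\le21\Lambda(\sigma_j+k\delta)$. Applying this $D+1$ times proves (16).

For (17), choose
$$D=\Big\lceil\sqrt{\ln N/\ln\ln N}\Big\rceil,\qquad K=\Big\lfloor\Big(\frac N{8\ln N}\Big)^{1/(D+1)}\Big\rfloor .$$
For large $N$ we have $K\ge2$ and $4Mk\le8K^{D+1}\ln N\le N$. Also
$$N/k\le2^{D+3}N^{1/(D+1)}\ln N,\qquad\Lambda=O(\ln N).$$
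Thus the logarithms of both $N/k$ and $(21\Lambda)^{D+1}$ are $O(\sqrt{\ln N\ln\ln N})$. QED.

Even for quadratic functionals, a uniform rate in the argument requires an additional assumption [1, Theorem 6]. We treat two standard ones.

**Theorem 3. On convergence in the argument.** Let $J$ have the form (2), let $Aq^*=f$, and use the multilevel method with $\delta=0$.

(a) Suppose $\|Ax\|_{L^1}\ge L\|x\|/\kappa$ for all $x$, with $\kappa$ known. Choose $N\ge N_0$ so that $\kappa\varepsilon_N\le1/2$, and restart the method from its output after each run. After $s$ runs, the expected distance to $q^*$ is at most $2^{-s}\|q_0-q^*\|$. One can take $N=\kappa^{1+o(1)}$ as $\kappa\to\infty$.

(b) Suppose $q_0-q^*=A^*v$ with $\|v\|_{L^\infty}\le\rho$. Make $s=\lceil\log_2\ln N\rceil$ runs, each with budget $N\ge N_0$. Start each run from the last iterate of the preceding one, and keep all hyperplanes throughout. The final iterate $q^{(s)}$ satisfies
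$$\big(\mathbb E\|q^{(s)}-q^*\|^2\big)^{1/2}\le e\,L\rho\,\varepsilon_N=L\rho\,N^{-1+o(1)} .$$

**Proof.** (a) By (17), one run gives $\mathbb E\|\bar q-q^*\|\le\kappa\varepsilon_N\|q_0-q^*\|$. Apply this conditionally to each run.

(b) The affine sets used in step 3 are nested and contain $q^*$. Every iterate $q$ is therefore the orthogonal projection of the original point $q_0$ onto the current set. Hence
$$\|q-q^*\|^2=\langle q-q^*,q_0-q^*\rangle=\int v\,(Aq-f)\,d\mu .$$
Average this identity over run $i$, whose output is $\bar q^{(i)}$ and whose last iterate is $q^{(i)}$. The distances do not increase, so $\|q^{(i)}-q^*\|^2\le\rho J(\bar q^{(i)})$.

Put $d_i^2=\mathbb E\|q^{(i)}-q^*\|^2$. Then $d_0\le L\rho$, and (17) gives $d_i^2\le L\rho\,\varepsilon_Nd_{i-1}$. By induction, $d_s\le L\rho\,\varepsilon_N^{1-2^{-s}}$. The claim follows from $\varepsilon_N\ge1/N$ and $2^s\ge\ln N$. QED.

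## 5. Checking the bounds on model problems

### 5.1. A random linear system

The Euclidean norm satisfies $\|u\|=\sqrt{\pi/2}\;\mathbb E|\langle u,\zeta\rangle|$ for a standard Gaussian vector $\zeta$. Euclidean residual norms are therefore instances of (2), and they supply the lower bound.

**Theorem 4. On the optimality of the exponent.** Let $L,R>0$ and $n=26(N+1)$. Consider any randomized method in $\mathbb R^n$ that makes at most $N$ calls and outputs $\hat q$. There is a functional (2) with $\|A\|\le L$ and a solution $\|q^*\|\le R$ of (1) for which
$$\mathbb EJ(\hat q)\ge\frac{LR}{6240\,(N+1)} .$$

**Proof.** Let $G=[A,-f]$ be a standard Gaussian matrix of size $d\times(n+1)$, where $d\in\{n,n+1\}$. Take $J(q)=\|Aq-f\|$ and put $W=G^{\mathsf T}G$. A call at $q$ can be simulated by multiplying $W$ by the vector $(q,1)$. Thus $J(\hat q)$ is determined by $N+1$ adaptive products $Wv_i$. By Gram–Schmidt orthogonalization, we may assume that the $v_i$ are orthonormal.

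Put $W_1=W$. We claim that, given the earlier answers, the unrevealed part $W_i$ is a Wishart matrix on $\{v_1,\dots,v_{i-1}\}^\perp$ with $d-i+1$ degrees of freedom. For the induction step, write $W_i=Y^{\mathsf T}Y$ with $Y$ Gaussian. Rotate the rows so that $Yv_i$ points along the first coordinate. The first row becomes $b_i=\chi_iv_i+\zeta_i$, and
$$W_iv_i=\chi_ib_i,\qquad W_{i+1}=W_i-b_ib_i^{\mathsf T}.$$
Here $\chi_i^2\sim\chi^2_{d-i+1}$, the vector $\zeta_i$ is standard Gaussian on $\{v_1,\dots,v_i\}^\perp$, and the remaining rows are Gaussian. These objects are independent, which proves the claim.

The answers for $d=n$ and $d=n+1$ thus differ only through the laws of the $\chi_i$. For $a\ge2$, Taylor's formula for $\ln\Gamma$ gives
$$\mathrm{KL}(\chi_a^2\,\|\,\chi_{a+1}^2)\le\tfrac18(\ln\Gamma)''(a/2)\le\frac1{2a}.$$
Here $a\ge25(N+1)$, so the total divergence is at most $1/50$. By Pinsker's inequality, the two laws of $J(\hat q)$ are at total variation distance at most $0.1$.

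For $d=n+1$, the minimum of $J$ is distributed as $|\zeta|$, with $\zeta$ a standard Gaussian number. It exceeds $1/2$ with probability greater than $0.61$. Hence, for $d=n$, we have $J(\hat q)\ge1/2$ with probability greater than $0.51$.

For $d=n$ the equation is almost surely solvable, and $\|A^{-1}f\|/\|f\|$ is distributed as $1/|\zeta|$. This ratio exceeds $8$ with probability less than $0.1$. Each of the events $\|A\|>3\sqrt n$ and $\|f\|>2\sqrt n$ has probability at most $e^{-n/2}$. So, with probability at least $0.4$,
$$\|A\|\le3\sqrt n,\qquad\|q^*\|\le16\sqrt n,\qquad J(\hat q)\ge1/2.$$
Some instance satisfying the first two bounds therefore has $\mathbb EJ(\hat q)\ge0.2$. Running the same argument with the random problem scaled to the given $L$ and $R$ yields $LR/(240n)$. QED.

### 5.2. A problem on which the unchanged method is slow

Applied to (2), the $m$-moment method of [1] chooses $q_{t+1}$ as the point nearest to $q^*$ in
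$$q_t+\operatorname{Lin}\{g(q_t),\ q_t-q_{t-1},\ \dots,\ q_{t-m+1}-q_{t-m}\},$$
omitting steps that do not yet exist.

**Theorem 5. On the absence of acceleration for the unchanged method.** For every $N$ there is a solvable problem (2) with the following property. For all $1\le m\le\infty$, every affine combination $q$ of $q_0,\dots,q_N$ satisfies
$$J(q)\ge\frac{\|A\|\,\|q_0-q^*\|}{\sqrt{17(N+1)}} .$$

**Proof.** Let $u_0,\dots,u_N$ be the standard basis of $H=\mathbb R^{N+1}$. Give $\Omega=\{\pm1\}^{N+1}$ the uniform measure. With $x_{-1}=0$ and $u_{-1}=0$, define
$$(Ax)(\omega)=x_N+2\sum_{t=0}^N(x_t-x_{t-1})\,\omega_t,\qquad f=0,\qquad q^*=0 .$$
Then $\|Ax\|_{L^1}\le\|Ax\|_{L^2}\le\sqrt{17}\,\|x\|$.

Put $e_t=u_t+\dots+u_N$. We have $Ae_t=1+2\omega_t$, whose sign is $\omega_t$. Hence $g(e_t)=2(u_t-u_{t-1})$. Start from $q_0=e_0$, so that $\|q_0-q^*\|=\sqrt{N+1}$.

Suppose $q_i=e_i$ for $i\le t<N$. The search space is then spanned by $u_t$ and some earlier basis vectors, so $q_{t+1}=e_{t+1}$. Every $Aq_t$ thus has integral $1$. The same holds for every affine combination $q$, and therefore $J(q)\ge1$. QED.

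## 6. Conclusion

Exact values and subgradients suffice to minimize an $L^1$ residual faster than a general convex Lipschitz functional, with bounds independent of the dimension. For solvable equations, the randomized complexity is $(LR/\varepsilon)^{1+o(1)}$ (Theorems 2 and 4). Its exponent is the same as for least squares. For arbitrary data, the exponent lies between $1$ and $3/2$ (Theorems 1 and 4).

The exact exponent for arbitrary data remains open, as does the question of whether deterministic methods can match these bounds. Our estimates count calls in exact arithmetic, the constants in Theorem 2 are large, and the methods have not been tested numerically.
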